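# MIND THE NORMALIZER: SCALE SEPARATION CAN FORCE ENTANGLEMENT IN INFOMAX AUTO-ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovering generative factors without supervision requires an inductive bias. The InfoMax Auto-Encoder proposes that a diagonal Gaussian encoder, trained to guide a denoiser, supplies one when the factors are independent, act orthogonally, and have distinct scales. Here, we show that these conditions are insufficient, however widely the scales are separated. We study the population loss over a finite range of noise levels, with noise-conditioned encoders of unrestricted capacity. For bounded data, we bound the excess loss of a code above and below by its reconstruction error under decoders that are sums of quadratics in single latents. For any $K\ge2$ factors and $k\ge K$ latents, we then construct generators with orthogonal factors, arbitrarily small curvature, and arbitrarily wide scale separation on which every code sufficiently close to optimal is entangled. Each latent depends on the coarsest factor, and the squared correlations between the $K-1$ finer factors and their best latents sum to at most about one. Finally, with bounded orthogonal factors and at least as many latents as pixels, disentangled codes approach the optimum if and only if the generator is additive. Even then, any invertible linear mixture of the pixels does equally well.

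## 1 INTRODUCTION

A disentangled representation assigns separate coordinates to separate causes of variation. Independence of the causes does not determine such a representation (Locatello et al., 2019), so successful methods must rely on further structure. In variational autoencoders, the diagonal covariance of the encoder favors decoders with orthogonal Jacobian columns (Rolínek et al., 2019; Reizinger et al., 2022). Zietlow et al. (2021) showed empirically that this bias can be defeated by perturbing a dataset so that its local principal directions no longer follow the factors.

Diffusion models offer another use for a Gaussian encoder: the input gradient of its log-density can guide a denoiser (Batzolis et al., 2023). Lyo et al. (2025) combine this construction with a latent prior and argue that it disentangles multiscale features. The InfoMax Auto-Encoder (IMAE; Anonymous, 2026) removes the prior. Its Theorem 3.1 asserts that the optimal diagonal encoder assigns one latent to each factor, provided the factors are independent, orthogonal, separated in scale, and sufficiently regular. The argument charges a rotated code for the correlations that a diagonal Gaussian cannot represent.

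We show that the training loss need not impose this charge. It sees the noisy encoder only through a gradient, and a diagonal encoder can imitate the gradient of a correlated one by manipulating its normalizing constant. The restriction that remains is that guidance is a sum of quadratics in single latents. The loss therefore rewards codes from which such a sum can reconstruct the image, and this preference can conflict with disentanglement.

Our main example refutes the multiscale disentanglement theorem as a statement about minimizing the IMAE training loss. It also differs from the earlier negative results. The factors are identifiable from the data, they coincide exactly with the local principal directions, and the failure is proved for every code near the optimum.

## 2 Preliminaries

### 2.1 The IMAE Objective

Let $X\in\mathbb R^d$ be an image and $X_\gamma=X+\sqrt\gamma\,\epsilon$ its version at noise variance $\gamma$. An *encoder* is a family

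$$p_e(z\mid x,\gamma)=\prod_{i=1}^k\mathcal N\big(z_i;\mu_i(x,\gamma),\sigma_i^2(x,\gamma)\big),\tag{1}$$

where $\mu_i$, $\sigma_i>0$, and their $x$-gradients are continuous on $\mathbb R^d\times[0,\infty)$. Its *code* is $Z\sim p_e(\cdot\mid X,0)$, and $\epsilon\sim\mathcal N(0,I)$ is independent of $(X,Z)$. The *guidance field* is $a(x,z,\gamma)=\nabla_x\log p_e(z\mid x,\gamma)$. With an unconditional denoiser $\hat x$, and $a$ evaluated at $(X_\gamma,Z,\gamma)$, the loss is

$$\mathcal L=\int\mathbb E\Big[\|X-\hat x(X_\gamma,\gamma)-\gamma a\|^2+\beta\gamma^2\|a\|^2\Big]\,\nu(d\gamma).\tag{2}$$

Here $\nu$ is any finite nonzero measure on an interval $[\gamma_0,\gamma_1]\subset(0,\infty)$, and $\beta\ge0$ may depend continuously on $\gamma$.

The *standard weights* are $\nu(d\gamma)=d\gamma/(2\gamma^2)$ with constant $\beta$. They give Eq. 21 of Anonymous (2026), with the finite endpoints used in training. The implemented InfoMax losses in its Eqs. 41 and 47 correspond to a discrete $\nu$ and $\beta(\gamma)\propto(1+\gamma)/\gamma$.

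Write $m_\gamma(x)=\mathbb E[X\mid X_\gamma=x]$, $\operatorname{mmse}(\gamma)=\mathbb E\|X-m_\gamma(X_\gamma)\|^2$, and $\bar\nu=\nu/(1+\beta)$. Subtracting a constant that does not depend on the model gives the *excess loss*

$$\mathcal E=\mathcal L-\int\beta\operatorname{mmse}(\gamma)\,\bar\nu(d\gamma),\tag{3}$$

which is nonnegative by Lemma A.1. Let $\mathcal E^*(Z)$ be its infimum over models whose code is $Z$. Unless stated otherwise, our results hold both when the denoiser is frozen at $m_\gamma$ and when it is trained jointly over all measurable functions.

### 2.2 Generative Factors and Alignment

Suppose $X=f(Y)$ with $Y=(Y_1,\dots,Y_K)$, and let $J$ be the Jacobian of $f$. Anonymous (2026) assumes:

- **(A1)** The factors are independent and standardized, with smooth densities.
- **(A2)** The map $f$ is smooth and injective, and $J$ has full column rank.
- **(A3)** The matrix $J^\top J$ is diagonal.
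- **(A4)** Its diagonal entries, the *energies*, lie in disjoint ordered bands.
- **(A5)** The energies are bounded above and below, and the curvature of $f$ is small.
- **(A6)** The map $f$ is proper, and the posterior of $Y$ is asymptotically Gaussian at low noise.

By *bounded factors* we mean factors satisfying (A1) whose densities are positive exactly on bounded open intervals.

A code is *factorwise* if, for each $i$, the pair $(\mu_i(f(Y),0),\sigma_i(f(Y),0))$ is a function of a single factor. To measure partial disentanglement, define the *alignment* of factor $j$ by

$$S_j(Z)=\max_i\,\sup_h\,\operatorname{corr}^2\big(Z_i,h(Y_j)\big),\tag{4}$$

where $h(Y_j)$ has finite positive variance. This score tends to one when some latent approaches a reparametrization of $Y_j$ in mean square.

## 3 What the Guidance Can Decode

Call a map $P:\mathbb R^k\to\mathbb R^d$ *additive quadratic* if

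$$P(z)=b_0+\sum_{i=1}^k\big(b_iz_i+c_iz_i^2\big),\qquad b_i,c_i\in\mathbb R^d.$$

Let $Q(Z)$ be the minimum of $\mathbb E\|X-P(Z)\|^2$ over these maps. Let $Q^-(Z)$ be the same minimum with $c_1=0$.

**Theorem 3.1** (Guidance as additive quadratic decoding)**.** *Suppose $\|X\|\le\rho$. Every code satisfies*

$$c_\nu\,Q(Z)\ \le\ \mathcal E^*(Z)\ \le\ C_\nu\,Q^-(Z),\qquad c_\nu=\int e^{-\rho^2/\gamma}\,d\bar\nu,\quad C_\nu=\int d\bar\nu.\tag{5}$$

*If $\beta=0$ and the denoiser is trained, $Q^-$ can be replaced by $Q$.*

The proof is in Appx. A.1. For the lower bound, fixing the noisy input turns the guided denoiser into an additive quadratic decoder, and at high noise that input says little about which decoder to use. With the standard weights, $\gamma_0\le\rho^2/2$, and $\gamma_1\ge2\rho^2$, the constant is

$$c_\nu=\frac{e^{-\rho^2/\gamma_1}-e^{-\rho^2/\gamma_0}}{2(1+\beta)\rho^2}\ \ge\ \frac1{5(1+\beta)\rho^2}.\tag{6}$$

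For the upper bound, the coefficients of $z_i$ and $z_i^2$ in a Gaussian log-density can be given any desired gradients. They then determine the log-normalizer, whose gradient also enters the guidance. We remove this constraint by giving one latent a large mean on noisy inputs. Tiny changes in its variance then control the normalizer. The clean code is unchanged, and the only cost is the term $z_1^2$.

**Rotations are free at every rate.** The same construction applies to the simplest model satisfying (A1)–(A6), a Gaussian with distinct variances. Throughout, $\xi$ denotes an independent standard Gaussian vector.

**Proposition 3.2.** *Let $X$ be Gaussian and $Z=AX+\xi$, for any $k\times d$ matrix $A$. Then*

$$\mathcal E^*(Z)=\int\mathbb E\big\|X-\mathbb E[X\mid X_\gamma,Z]\big\|^2\,\bar\nu(d\gamma).$$

*In particular, replacing $A$ by $RA$ for an orthogonal matrix $R$ changes neither $I(X;Z)$ nor $\mathcal E^*(Z)$.*

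The de-rotation step of Anonymous (2026, Appx. A.6) assigns a rotated code a positive cost equal to its posterior total correlation. Proposition 3.2 shows that its additional cost under Eq. 2 has infimum zero.

## 4 Limits of Multiscale Disentanglement

### 4.1 Generators on Which Near-Optimal Codes Are Entangled

We bend a flat space along axes that are oblique to the factors. Fix $k\ge K\ge2$ and a curvature $\eta>0$. Let $\varphi$ be the inverse of $w\mapsto\int_0^w\sqrt{1+\eta^2r^2}\,dr$, so that $(\varphi,\frac\eta2\varphi^2)$ traces a parabola at unit speed. Define $\Gamma:\mathbb R^k\to\mathbb R^{2k-1}$ by

$$\Gamma(s)=\Big(s_1,\ \varphi(s_2),\ \tfrac\eta2\varphi(s_2)^2,\ \dots,\ \varphi(s_k),\ \tfrac\eta2\varphi(s_k)^2\Big).$$

Let $O$ be a $k\times K$ matrix with orthonormal columns whose last column $o$ is a positive multiple of $(1,2,\dots,k)$. For scales $0<\ell_1<\dots<\ell_K=1$, set

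$$f(y)=\Gamma(O\Lambda y),\qquad\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_K).\tag{7}$$

**Theorem 4.1** (Forced entanglement)**.** *Let $Y$ be bounded factors with $\|Y\|\le\rho$, let $X=f(Y)$ with $f$ as in Eq. 7, and consider codes with $k$ latents. There is $\lambda>0$, depending only on $k$, $\eta$, and the law of $Y_K$, such that the following hold for all scales, all $\nu$, and all $\beta$.*

*(i) Assumptions (A1)–(A6) hold, with $J^\top J=\Lambda^2$ and $\|\partial_j\partial_lf\|\le\eta\,\ell_j\ell_l$ everywhere.*

*(ii) The infimum of $\mathcal E^*(Z)$ over codes is zero.*

*(iii) For any code, put*

$$\Delta=\frac2\lambda\Big(\frac{\mathcal E^*(Z)}{c_\nu}+\sum_{j<K}\ell_j^2\Big).$$

*Then*

$$\sum_{j<K}S_j(Z)\le1+\Delta.\tag{8}$$

*If $\Delta<1$, no latent is independent of $Y_K$.*

*(iv) If $\beta=0$ and the denoiser is trained, there are codes with $\mathcal E^*(Z)\to0$ and $S_1(Z)\to1$. Hence the constant $1$ in Eq. 8 cannot be lowered in this generality.*

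Fix $\delta\in(0,1)$ and separate the scales so that $\sum_{j<K}\ell_j^2\le\lambda\delta/4$. Every model within $c_\nu\lambda\delta/4$ of the optimal loss then has mean alignment

$$\frac1K\sum_{j=1}^KS_j(Z)\le\frac{2+\delta}K,$$

and none of its latents encodes only fine factors. The tolerance does not shrink as the separation grows. Under the standard weights, Eq. 6 shows that it also does not shrink as the noise range widens.

The proof is in Appx. A.2. Intuitively, the coarsest factor alone traces a curve spanning all $2k-1$ image dimensions. The guidance has only $2k$ features, $z_i$ and $z_i^2$, with which to reproduce that curve. One direction is left for all the finer factors. A code near the optimum can still determine them, but through small differences between latents.

The factors themselves are identifiable. Geodesic distance in the support of $X$ equals $\|\Lambda(y-y')\|$, which determines $\Lambda Y$ up to a rigid motion. Its principal components then give $Y$ up to signs. Horan et al. (2021) use local isometry for disentanglement in a similar way.

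### 4.2 When Factorwise Codes Can Be Optimal

With enough latents, we can say exactly how much of the disentanglement claim survives. Define the *interaction variance*

$$V(f)=\min_{g_1,\dots,g_K}\mathbb E\Big\|f(Y)-\sum_jg_j(Y_j)\Big\|^2,$$

and call $f$ *additive* if $V(f)=0$.

**Theorem 4.2** (Additivity is necessary and sufficient)**.** *Let $Y$ be bounded factors, let $f$ satisfy (A2) and (A3), and suppose $\|f(Y)\|\le\rho$ and $k\ge d$.*

*(i) For every $k\times d$ matrix $A$ of rank $d$, $\mathcal E^*(AX+\sigma\xi)\to0$ as $\sigma\to0$.*

*(ii) Every factorwise code has $\mathcal E^*(Z)\ge c_\nu V(f)$.*

*(iii) Factorwise codes approach the optimal loss if and only if $f$ is additive.*

The proof is in Appx. A.3. When $d=K$, it shows that the additive generators in this theorem are just coordinatewise maps followed by a rigid motion. Lachapelle et al. (2023) use additivity as an assumption for identifiability. Here it is required by the objective, and part (i) shows that it still gives factorwise codes no margin over mixed ones. This is the familiar ambiguity of linear autoencoders (Baldi & Hornik, 1989).

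## 5 Discussion

A diagonal Gaussian imposes different constraints when it is fitted as a density and when it is used only through its input gradient. In the second role it favors additive quadratic decodability. Widening the scale separation or reducing the curvature to any positive level therefore cannot repair the IMAE guarantee. A repair must restrict the encoder, change the loss, or assume something different about the generator. One candidate is to add the cross-entropy $-\log p_e(Z\mid X_\gamma,\gamma)$, as Chao et al. (2022) do for guidance classifiers. This penalizes our construction, although we do not prove that it restores disentanglement.

The finite noise range is needed for a finite optimum. With the standard weights, in the settings of Section 4, the best improvement over the unguided MMSE denoiser is

$$\int\operatorname{mmse}(\gamma)\,d\bar\nu=\frac{I(X;X_{\gamma_0})-I(X;X_{\gamma_1})}{1+\beta}$$

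by the I-MMSE relation (Guo et al., 2005). This diverges as $\gamma_0\to0$ for every fixed $\beta$.

Our lower bounds hold for any architecture within Eq. 1. The upper bounds use noise-conditioned encoders with large outputs, and $\lambda$ can be very small when the curvature is weak or $k$ is large. The results therefore do not predict what gradient descent finds in a fixed network, and they do not contradict the reported experiments. They show that the objective and (A1)–(A6) alone cannot explain those experiments.

## A Appendix

### A.1 Proof of the Decoding Bounds

**Setup.** In this subsection $X$ and $Z$ have finite moments of all orders. This holds for bounded $X$ by continuity of the encoder, and it holds in Proposition 3.2. Let $N_\gamma$ be the density of $\mathcal N(0,\gamma I_d)$. Conditioning on $X_\gamma=x$ reweights the law of $(X,Z)$ by the bounded function $N_\gamma(x-X)$, so all conditional moments are finite too.

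The first lemma absorbs the rate penalty, the second removes the noisy input, and the third frees the normalizer.

**Lemma A.1** (Completing the square)**.** *If $\hat x=m_\gamma$, then*

$$\mathcal E=\int\mathbb E\|X-m_\gamma(X_\gamma)-(1+\beta)\gamma a\|^2\,d\bar\nu.\tag{9}$$

*For any denoiser, there are additive quadratic maps $P_{x,\gamma}$, measurable in $(x,\gamma)$, such that*

$$\mathcal E\ge\int\mathbb E\|X-P_{X_\gamma,\gamma}(Z)\|^2\,d\bar\nu.\tag{10}$$

*Proof.* For any vectors $r$ and $b$,

$$\|r-b\|^2+\beta\|b\|^2=\frac{\beta\|r\|^2+\|r-(1+\beta)b\|^2}{1+\beta}.\tag{11}$$

Taking $r=X-m_\gamma(X_\gamma)$ and $b=\gamma a$ gives Eq. 9.

For a general denoiser, condition on $X_\gamma=x$. Centering each of the two vectors in Eq. 2 can only decrease its second moment. The integrand is therefore at least $\mathbb E[\|r-\tilde b\|^2+\beta\|\tilde b\|^2]$, where

$$\tilde b(x,z,\gamma)=\gamma a(x,z,\gamma)-\gamma\,\mathbb E[a(x,Z,\gamma)\mid X_\gamma=x].$$

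Eq. 11 now gives Eq. 10 with $P_{x,\gamma}(z)=m_\gamma(x)+(1+\beta)\tilde b(x,z,\gamma)$. This map is additive quadratic because $\log p_e$ is a linear combination of $1$, $z_i$, and $z_i^2$ with coefficients depending on $(x,\gamma)$. □

The next proof uses the change of measure behind the bound of Chapman & Robbins (1951).

**Lemma A.2** (Removing the noisy input)**.** *If $\|X\|\le\rho$, every measurable family $(P_x)$ of additive quadratic maps satisfies*

$$\mathbb E\|X-P_{X_\gamma}(Z)\|^2\ge e^{-\rho^2/\gamma}Q(Z).$$

*Proof.* Let $P^*$ attain $Q=Q(Z)$, and put $R=X-P^*(Z)$. This residual is orthogonal in $L^2$ to every additive quadratic map of $Z$. Hence $\mathbb E\langle R,X-P_x(Z)\rangle=Q$ for each fixed $x$. Integrate against $N_\gamma(x)\,dx$ and apply Cauchy–Schwarz:

$$Q^2\le\left(\mathbb E\int N_\gamma(x-X)\,\|X-P_x(Z)\|^2\,dx\right)\left(\mathbb E\Big[\|R\|^2\int\frac{N_\gamma(x)^2}{N_\gamma(x-X)}\,dx\Big]\right).$$

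The first factor equals $\mathbb E\|X-P_{X_\gamma}(Z)\|^2$. The Gaussian integral in the second equals $e^{\|X\|^2/\gamma}$, so that factor is at most $e^{\rho^2/\gamma}Q$. Divide by $Q$ if it is positive. Otherwise there is nothing to prove. □

Gulati et al. (2026) carry the normalizing terms of a Gaussian information critic in extra embedding coordinates. The following construction has a related purpose, but it uses no extra coordinate and keeps the encoder normalized.

**Lemma A.3** (Freeing the normalizer)**.** *Let*

$$\Phi(x,z,\gamma)=u(x,\gamma)+\sum_{i=1}^kv_i(x,\gamma)z_i+\sum_{i=2}^k\kappa_i(x,\gamma)z_i^2.$$

*Suppose the coefficients and their $x$-gradients are continuous on $\mathbb R^d\times[\gamma_0,\gamma_1]$ and bounded there by a polynomial in $\|x\|$. Then there are encoders with the given code $Z$ for which*

$$\sup_{\gamma\in[\gamma_0,\gamma_1]}\mathbb E\big\|(a-\nabla_x\Phi)(X_\gamma,Z,\gamma)\big\|^2$$

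*is arbitrarily small.*

*Proof. Step 1 (truncation).* Let $\chi$ be smooth, compactly supported, and equal to one on the unit ball. For $L\ge1$, the $x$-gradients of $\Phi$ and $\chi(x/L)\Phi$ agree on $\|x\|\le L$. Elsewhere their difference is bounded by a polynomial in $\|x\|$ and $\|z\|$ that does not depend on $L$ or $\gamma$. By the moment assumption, its mean square tends to zero uniformly in $\gamma$ as $L\to\infty$. We may therefore assume that all coefficients and their gradients are bounded.

*Step 2 (latents $2,\dots,k$).* The Gaussian with precision $\tau$ and mean $\theta/\tau$ has log-density

$$-\tfrac12\tau z^2+\theta z-\psi(\theta,\tau),\qquad\psi(\theta,\tau)=\frac{\theta^2}{2\tau}-\frac12\log\frac{\tau}{2\pi}.$$

For $i\ge2$, choose $\theta_i=v_i$ and $\tau_i=T-2\kappa_i$, where the constant $T$ is large enough that every $\tau_i\ge1$. These latents supply the required terms in $z_i$ and $z_i^2$, since $Tz_i^2/2$ has zero $x$-gradient. It remains to supply $v_1z_1+\tilde u$, where

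$$\tilde u=u+\sum_{i\ge2}\psi(\theta_i,\tau_i).$$

Both $\tilde u$ and its gradient are bounded.

*Step 3 (the first latent).* For a large constant $M$, choose

$$\theta_1=M+v_1,\qquad\tau_1=\frac{(M+v_1)^2}{M^2-2\tilde u}.$$

Then $\tau_1\to1$ uniformly as $M\to\infty$, and $\theta_1^2/(2\tau_1)=M^2/2-\tilde u$. Summing the log-densities and differentiating gives

$$a-\nabla_x\Phi=\tfrac12(1-\tau_1z_1^2)\nabla_x\log\tau_1=(1-\tau_1z_1^2)\left(\frac{\nabla_xv_1}{M+v_1}+\frac{\nabla_x\tilde u}{M^2-2\tilde u}\right).$$

The norm of this expression is at most $C(1+z_1^2)/M$, uniformly in $(x,\gamma)$. Its mean square is thus $O(M^{-2})$.

*Step 4 (joining the clean encoder).* On $[0,\gamma_0]$, interpolate each $\mu_i$ and $\sigma_i$ linearly between the given clean encoder and the encoder just constructed at $\gamma_0$. Hold them constant in $\gamma$ above $\gamma_1$. This gives an encoder of the form in Eq. 1 with code $Z$. □

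**Assembling Theorem 3.1.** Eq. 10 and Lemma A.2 give the lower bound. For the upper bound, let $P$ attain $Q^-(Z)$ and define

$$\Psi_\gamma(x)=\gamma\log\mathbb E\exp\frac{x\cdot X-\|X\|^2/2}{\gamma},\qquad\Phi(x,z,\gamma)=\frac{x\cdot P(z)-\Psi_\gamma(x)}{(1+\beta)\gamma}.$$

We have $\nabla\Psi_\gamma=m_\gamma$, $\|m_\gamma\|\le\rho$, and $|\Psi_\gamma(x)|\le\rho\|x\|+\rho^2/2$, so Lemma A.3 applies. Moreover,

$$m_\gamma(x)+(1+\beta)\gamma\nabla_x\Phi=P(z).$$

By Eq. 9, the excess loss of the approximating encoders tends to $C_\nu Q^-(Z)$.

Now suppose $\beta=0$ and the denoiser is trained. Let $P$ attain $Q(Z)$, truncate $\Phi$ as in Step 1, and apply Step 2 to all $k$ latents. Then $a=\nabla_x\Phi-\nabla_x\tilde u$, where the sum defining $\tilde u$ includes $i=1$. The denoiser $\hat x=m_\gamma+\gamma\nabla_x\tilde u$ cancels the last term. Letting $L\to\infty$ gives the bound $C_\nu Q(Z)$. □

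**Proof of Proposition 3.2.** Eq. 10 gives the lower bound, since conditional expectation minimizes squared error.

The true conditional density $p_\gamma(z\mid x)$ of $Z$ given $X_\gamma=x$ is Gaussian. Its mean is affine in $x$, and its covariance does not depend on $x$. Up to a term free of $x$, its logarithm is therefore $u(x,\gamma)+v(x,\gamma)\cdot z$, with $u$ quadratic and $v$ affine in $x$. Tweedie's formula and Bayes' rule give

$$\mathbb E[X\mid X_\gamma=x,Z=z]=m_\gamma(x)+\gamma\nabla_x\log p_\gamma(z\mid x).$$

Apply Lemma A.3 to $\Phi=(u+v\cdot z)/((1+\beta)\gamma)$ and use Eq. 9 to obtain the upper bound.

Finally, $(X,RAX+\xi)$ has the same law as $(X,RZ)$, and $Z$ and $RZ$ determine each other. □

### A.2 Proof of Forced Entanglement

**Setup.** Here $d=2k-1$. Let $X^0=\Gamma(oY_K)$ be the image with all fine factors set to zero. Define $\lambda$ as the least eigenvalue of $\operatorname{Cov}(X^0)$. It does not depend on the scales.

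**Lemma A.4** (The coarse curve spans the image space)**.** *We have $\lambda>0$.*

*Proof.* Otherwise some nontrivial combination

$$\alpha_1t+\sum_{i=2}^k\big[\alpha_i\varphi(o_it)+\alpha_i'\varphi(o_it)^2\big]$$

is constant on an interval. Since $\varphi$ is real analytic, it is constant on $\mathbb R$. Since $\varphi$ is odd, the terms with coefficients $\alpha_i$ form its odd part and those with coefficients $\alpha_i'$ form its even part. Each part is constant.

As $s\to\infty$, $\varphi(s)\sim\sqrt{2s/\eta}$, so $\varphi$ is not a polynomial. Neither is $\varphi^2$, which is even and grows linearly. Each therefore has infinitely many nonzero Taylor coefficients at zero. Comparing coefficients gives $\sum_{i\ge2}\alpha_io_i^n=0$ for infinitely many $n$, and likewise for $\alpha'$.

The $o_i$ are positive and distinct, so the largest one with a nonzero coefficient would dominate as $n\to\infty$. Hence $\alpha_i=\alpha_i'=0$ for $i\ge2$. Then $\alpha_1=0$, a contradiction. □

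**Assembling Theorem 4.1.**

*(i) The assumptions.* The components of $\Gamma$ are unit-speed curves in mutually orthogonal subspaces, each with curvature at most $\eta$. Thus $D\Gamma^\top D\Gamma=I$ and

$$\|D^2\Gamma[u,v]\|\le\eta\Big(\sum_iu_i^2v_i^2\Big)^{1/2}\le\eta\|u\|\|v\|.$$

The chain rule gives the stated formulas. Because $\varphi$ is a diffeomorphism of $\mathbb R$ and $O\Lambda$ is injective, $f$ is a proper smooth embedding. This establishes (A1)–(A5).

For (A6), write a candidate factor vector as $Y+\sqrt\gamma\,t$. The posterior density of $t$ is proportional to

$$p_Y(Y+\sqrt\gamma\,t)\exp\left(-\frac12\Big\|\epsilon-\frac{f(Y+\sqrt\gamma\,t)-f(Y)}{\sqrt\gamma}\Big\|^2\right).$$

As $\gamma\to0$ this tends to $p_Y(Y)e^{-\|\epsilon-Jt\|^2/2}$, and $p_Y(Y)>0$ almost surely. It has a Gaussian upper bound because $p_Y$ is bounded and $f$ is bi-Lipschitz on its compact support. Dominated convergence gives the limit $\mathcal N(\Lambda^{-2}J^\top\epsilon,\Lambda^{-2})$, centered at the limit of the rescaled maximum-likelihood estimate.

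*(ii) The optimum.* Put $s=O\Lambda Y$ and $W=(s_1,\varphi(s_2),\dots,\varphi(s_k))$. These are $k$ of the coordinates of $X$, and $X=P(W)$ for

$$P(z)=\big(z_1,\ z_2,\ \tfrac\eta2z_2^2,\ \dots,\ z_k,\ \tfrac\eta2z_k^2\big).$$

This map has no $z_1^2$ term. Therefore $Q^-(W+\sigma\xi)\to0$ as $\sigma\to0$, and Theorem 3.1 gives the claim.

*(iii) Counting dimensions.* The map $\Gamma$ is 1-Lipschitz and vanishes at zero. Hence $\|X\|\le\rho$ and $\mathbb E\|X-X^0\|^2\le\sum_{j<K}\ell_j^2$. Let $Q^0$ be the least mean squared error in predicting $X^0$ by an additive quadratic map of $Z$. By Theorem 3.1,

$$Q^0\le2Q(Z)+2\sum_{j<K}\ell_j^2\le\lambda\Delta.\tag{12}$$

Work in the Hilbert space of centered square-integrable scalar random variables. Let $U$ be the span of the centered versions of $Z_i$ and $Z_i^2$, so $\dim U\le2k$. Let $\Pi$ be the orthogonal projection onto $U$. Let $e_1,\dots,e_d$ be the principal components of $X^0$, standardized from their original variances $\lambda_n\ge\lambda$. Then

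$$Q^0=\sum_{n=1}^d\lambda_n\big(1-\|\Pi e_n\|^2\big).$$

Each summand is nonnegative, so Eq. 12 implies

$$\sum_{n=1}^d\|\Pi e_n\|^2\ge2k-1-\Delta.\tag{13}$$

For each $j<K$, choose any centered, unit-variance function $h_j$ of $Y_j$. The $e_n$ are functions of $Y_K$, so by independence the $e_n$ and $h_j$ together form an orthonormal family. Apply Bessel's inequality to each vector of an orthonormal basis of $U$ and sum:

$$\sum_n\|\Pi e_n\|^2+\sum_{j<K}\|\Pi h_j\|^2\le2k.$$

With Eq. 13, this gives $\sum_{j<K}\|\Pi h_j\|^2\le1+\Delta$. Every latent satisfies $\operatorname{corr}^2(Z_i,h_j)\le\|\Pi h_j\|^2$. Taking suprema over the $h_j$ proves Eq. 8.

Suppose some $Z_i$ is independent of $Y_K$. Since $Z_i$ has a density, the centered versions of $Z_i$ and $Z_i^2$ span a two-dimensional subspace of $U$. This subspace is orthogonal to every $e_n$. Bessel's inequality then bounds the left side of Eq. 13 by $2k-2$, which forces $\Delta\ge1$.

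*(iv) Sharpness.* The factors are smooth functions of the image coordinates $W$. For $B>\rho$, choose clean means whose values on the data are

$$\mu_1=\tanh(nY_1)\sqrt{B+W_1},\qquad\mu_i=W_i\quad(i\ge2),$$

extended smoothly to $\mathbb R^d$, and take $\sigma_i=1/n$. As $n\to\infty$, $Z_1$ converges in $L^4$ to $\operatorname{sgn}(Y_1)\sqrt{B+W_1}$. Replacing the first coordinate of $P$ by $z_1^2-B$ shows that $Q(Z)\to0$. The last statement of Theorem 3.1 then gives $\mathcal E^*(Z)\to0$.

The variable $\operatorname{sgn}(Y_1)$ is nonconstant, and its correlation with this limit of $Z_1$ tends to one as $B\to\infty$. Taking $B$ large and then $n$ large proves the claim. □

### A.3 Proof of the Additivity Criterion

*(i)* Let $A^+$ be a left inverse of $A$. The decoder $z\mapsto A^+z$ has error $\sigma^2\|A^+\|_F^2$. Apply the upper bound in Theorem 3.1.

*(ii)* For a factorwise code, $\mathbb E[Z_i\mid Y]$ and $\mathbb E[Z_i^2\mid Y]$ depend on a single factor. Thus $\mathbb E[P(Z)\mid Y]$ is a sum of functions of single factors for every additive quadratic $P$. Jensen's inequality gives

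$$\mathbb E\|X-P(Z)\|^2\ge\mathbb E\big\|f(Y)-\mathbb E[P(Z)\mid Y]\big\|^2\ge V(f).$$

Apply the lower bound in Theorem 3.1.

*(iii)* By (i), the optimal excess loss is zero, so (ii) proves necessity.

Conversely, suppose $V(f)=0$. For independent factors, the best additive approximation to $X$ is $\mathbb EX+\sum_jg_j(Y_j)$, where $g_j(y_j)=\mathbb E[X\mid Y_j=y_j]-\mathbb EX$ (Hoeffding, 1948). The $g_j$ are smooth, so continuity gives $f=\mathbb EX+\sum_jg_j$ throughout the box supporting $Y$.

By (A3), $g_j'(y_j)\perp g_l'(y_l)$ for $j\ne l$ and every pair of arguments in their intervals. The subspaces $E_j=\operatorname{span}\{g_j'(y_j)\}$ are therefore mutually orthogonal. If $d=K$, each is a line by (A2).

Choose orthonormal bases of the $E_j$ and complete their union to an orthonormal basis of $\mathbb R^d$. Use these vectors as the rows of $A$, adding zero rows if $k>d$. Each coordinate of $AX$ depends on at most one factor. Hence $AX+\sigma\xi$ is factorwise, and its excess loss has infimum tending to zero by (i). □
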